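# Linear Coding for AWGN Channels with Noisy Output Feedback and an Unknown Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best linear schemes for sending a Gaussian message over an additive white Gaussian noise (AWGN) channel with passive noisy feedback are tuned to the number of transmissions $T$. We ask what is lost when the transmitter does not know $T$. Let $S$ be the forward signal-to-noise ratio (SNR), and let $\beta>0$ be the ratio of the feedback and forward noise variances. For known $T$, the best received SNR of a linear scheme falls short of the Chance–Love bound $S(1+1/\beta)T$ by $\beta^{-1}\ln T+O(1)$, and a scalar encoder state suffices. For unknown $T$, we show that a scalar-state scheme either does no better than repetition or has an error floor. Over all linear schemes, the smallest shortfall that can be guaranteed at all large $T$ is asymptotically $\Gamma\sqrt T$, with $0<\Gamma<\infty$. For $\beta\ge1/8$ we prove that
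$$\Gamma=\frac{4\sqrt{2S}}{\pi}\Big(1+\frac1\beta\Big)\big(\mathbf K(k)-\mathbf E(k)\big),\qquad k=\frac1{\sqrt{1+\beta}},$$
where $\mathbf K$ and $\mathbf E$ are the complete elliptic integrals. For $\beta>1/8$, no finite state dimension attains this constant. As $\beta\to0$ the formula fails: $\Gamma\sim\beta^{-1}\sqrt{8S\ln(1/\beta)}$, and a scheme with a two-dimensional state and restarts is asymptotically optimal.

## I. Introduction

Noiseless feedback gives a simple optimal way to send a Gaussian message over an AWGN channel. In the schemes of Elias [1] and of Schalkwijk and Kailath (SK) [2], the transmitter repeatedly sends the receiver's current estimation error. The mean squared error (MSE) is the smallest possible after every transmission, so the transmitter need not know when the receiver will stop listening.

With noise on the feedback link, the SNR of a linear scheme grows at most linearly in the number of transmissions $T$ [3]. Chance and Love (CL) [4] found the best slope for passive feedback. Mishra, Vasal and Kim [5] introduced *sequential* linear schemes, whose encoder keeps a scalar state, and optimized them by dynamic programming. Recently, Nam, Jang, Tripathi and Love [6] identified the optimal passive linear scheme for each $T$ under a total power constraint.

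All of these noisy-feedback designs take $T$ as an input. Indeed, it is observed in [5, Corollary 2] that even the first feedback coefficient of the optimal sequential scheme changes with $T$, unlike that of the SK scheme. This raises a question that, to our knowledge, has not been studied. How well can a *single* linear scheme perform at *all* horizons, and is a scalar state still enough? The question arises whenever the receiver's deadline is unknown to the transmitter. It differs from anytime coding in the sense of [7], where new messages keep arriving and the criterion is reliability as a function of delay.

The answer comes from a tradeoff. Cancelling a noise sample over the next $\ell$ transmissions costs energy of order $1/\ell$. However, a receiver that stops without warning finds the noise in its last $\ell$ or so outputs only partly cancelled. This suggests a memory of order $\sqrt t$ at time $t$ and a loss of order $\sqrt T$. The main difficulty is the converse, because the joint design is not convex and the scheme may vary arbitrarily with time.

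We prove the following results, each under either a peak or a total power constraint.

- A scalar state is optimal among linear schemes for a known horizon. Without the horizon, a scalar-state scheme gains nothing over repetition or has an error floor (Section III).
- For $\beta\ge1/8$, a time-invariant design asymptotically solves an associated continuous-time problem among all time-varying designs (Section IV). This gives the exact constant $\Gamma$ in the loss $\Gamma\sqrt T$. For $\beta>1/8$, every fixed state dimension gives a strictly larger constant (Section V).
- For every $\beta>0$, the optimal loss has order $\sqrt T$, and a two-dimensional state achieves this order. We also find the leading behavior of $\Gamma$ as $\beta\to0$ (Section VI).

## II. Problem setup and prior work

The message is $W\sim\mathcal N(0,1)$. At times $t=1,2,\dots$, the receiver and the transmitter observe, respectively,
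$$y_t=x_t+n_t,\qquad \tilde y_t=y_t+\tilde n_t .$$
The variables $W$, $n_t\sim\mathcal N(0,1)$ and $\tilde n_t\sim\mathcal N(0,\beta)$ are all independent. The *peak* power constraint is $\mathbb E x_t^2\le S$ for each $t$. The *total* power constraint at horizon $T$ is $\sum_{t\le T}\mathbb E x_t^2\le ST$. Throughout, $S,\beta>0$ and
$$\kappa=1/\beta,\qquad p=S(1+\kappa).$$

**Definition 1 (Horizon-free linear schemes).** A linear scheme sends $x_t=a_tW+\sum_{s<t}b_{ts}\tilde y_s$, with deterministic coefficients. It is *horizon-free* if one infinite array of coefficients is used for all horizons and the power constraint holds at every horizon.

**Definition 2 (State dimension).** A linear scheme has *state dimension $d$* if it can be written as
$$u_1=aW,\qquad u_{t+1}=D_tu_t+c_t\tilde y_t,\qquad x_t=\gamma_t^{\top}u_t,$$
with deterministic $a,c_t,\gamma_t\in\mathbb R^d$ and $D_t\in\mathbb R^{d\times d}$.

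The sequential schemes of [5] have $d=1$ and $a=D_t=1$.

We write the minimum MSE given $y_1,\dots,y_T$ as $1/(1+\mathrm{SNR}_T)$. The *loss* and the *loss constant* are
$$L_T=pT-\mathrm{SNR}_T,\qquad \Gamma=\inf\ \limsup_{T\to\infty}\frac{L_T}{\sqrt T},$$
where the infimum is over horizon-free linear schemes. Restricting it to state dimension $d$ defines $\Gamma_d$. Our converses use only the total constraint, and our constructions satisfy the peak constraint.

### A. Prior work on a known horizon

Chance and Love [4] proved that $L_T\ge0$ and gave schemes, one for each $T$, with $L_T=o(T)$. The dynamic program of [5] gives the same slope $p$ under the peak constraint. The geometric Toeplitz structure conjectured in [4] was derived by an arithmetic–geometric mean argument in [8], and [6, Theorem 3] establishes its optimality for every $T$ under the total constraint. These works optimize the SNR at one prescribed time. We use none of their results in our proofs.

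### B. A normal form

We use the matrix description of [3], [4], after separating the part of the noise that the transmitter observes. The variables
$$\zeta_t=\frac{\tilde y_t-x_t}{\sqrt{1+\beta}},\qquad v_t=\frac{\beta n_t-\tilde n_t}{\sqrt{\beta(1+\beta)}}$$
are independent standard Gaussians, and $\sqrt{1+\kappa}\,n_t=\sqrt\kappa\,\zeta_t+v_t$. Put $X_t=\sqrt{1+\kappa}\,x_t$ and $Y_t=\sqrt{1+\kappa}\,y_t$. Linear schemes then correspond to pairs $(g,F)$, with $F$ strictly lower triangular, through
$$X=gW+\sqrt\kappa\,F\zeta,\qquad Y=gW+\sqrt\kappa\,(I+F)\zeta+v .$$
The peak constraint becomes $g_t^2+\kappa\sum_sF_{ts}^2\le p$.

The symbol $\|\cdot\|$ denotes the Euclidean, $L^2$ or Hilbert–Schmidt norm. Truncate all arrays at time $T$ and define
$$G_T=\|g\|^2,\qquad A_T=\kappa\|F\|^2,\qquad B_T=\min_q\big\{\|q-g^\top\|^2+\kappa\|q(I+F)\|^2\big\},\tag{1}$$
where $q$ is a row vector. The total constraint is $G_T+A_T\le pT$. With $\Sigma=I+\kappa(I+F)(I+F)^\top$, we have
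$$\mathrm{SNR}_T=g^\top\Sigma^{-1}g=\max_q\{2qg-q\Sigma q^\top\}=G_T-B_T.$$
Hence
$$L_T=pT-G_T+B_T\ \ge\ A_T+B_T.\tag{2}$$

The next lemma is a determinant form of the arithmetic–geometric mean argument.

**Lemma 1 (Cost of cancellation).** If $F$ is strictly lower triangular, then for every matrix $Q$ of compatible size,
$$\|Q(I+F)\|^2+\|F\|^2\ge\ln\det(I+Q^*Q).$$

*Proof.* Let $P=(I+F)^*(I+Q^*Q)(I+F)$. Since $\operatorname{tr}F=0$, the left side is $\operatorname{tr}(P-I)$. Since $\det(I+F)=1$, the right side is $\ln\det P$. Apply $a-1\ge\ln a$ to the eigenvalues of $P$. ∎

## III. Schemes with a small state

### A. A two-dimensional state

The following scheme stores the message and the uncancelled noise separately. At time $t$ it cancels a fraction $1/\lambda_t$ of that noise.

**Lemma 2 (Two-state scheme).** There is a constant $C=C(S,\beta)$ with the following property. If $\lambda_t\ge C$ and $\lambda_t\le\lambda_{t+1}+1$ for all $t$, then some scheme of state dimension two satisfies the peak constraint and, for all $T$,
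$$L_T\le\sum_{t\le T}\Big(\frac\kappa{\lambda_t}+\frac C{\lambda_t^2}\Big)+\kappa p\lambda_T .$$

*Proof.* For numbers $0<g_t\le\sqrt p$, set $\xi_0=0$ and
$$X_t=g_tW-\frac{\xi_{t-1}}{\lambda_tg_t},\qquad \xi_t=\Big(1-\frac1{\lambda_t}\Big)\xi_{t-1}+\sqrt\kappa\,g_t\zeta_t .$$
The state at time $t$ is $(W,\xi_{t-1})$. For $\lambda\ge1$ we have $(1-1/\lambda)^2(\lambda+1)+1\le\lambda$, so induction gives $\mathbb E\xi_t^2\le\kappa p\lambda_t$. Therefore
$$\mathbb EX_t^2\le g_t^2+p\delta_t/g_t^2,\qquad \delta_t=\kappa(\lambda_t+1)/\lambda_t^2.$$
For large $C$ we may choose $g_t^2=\frac p2\big(1+\sqrt{1-4\delta_t/p}\big)$, which makes this bound equal to $p$. This choice satisfies $p-g_t^2\le\kappa/\lambda_t+C/\lambda_t^2$.

Finally, $\sum_{t\le T}g_tY_t=G_TW+\xi_T+\sum_{t\le T}g_tv_t$. Taking $q=g^\top$ in (1) thus gives $B_T\le\mathbb E\xi_T^2$, and (2) completes the proof. ∎

### B. A scalar state

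We first record the benchmark for a known horizon. Under the total constraint, its structural part also follows from [6, Theorem 3]. The method of fixing the decoder is that of [4, Lemma 1].

**Proposition 1 (Known horizon).** For each $T$, the smallest loss $L_T$ among linear schemes is attained with state dimension one. It equals $\kappa\ln T+O(1)$ as $T\to\infty$.

*Proof.* See Appendix A. ∎

Without the horizon, a scalar state cannot even achieve the slope $p$.

**Theorem 1 (Error floor).** A horizon-free scheme of state dimension one satisfies either $\mathrm{SNR}_T\le ST$ for all $T$, or $\sup_T\mathrm{SNR}_T<\infty$. In particular, $\Gamma_1=\infty$.

*Proof.* If every $c_t$ is zero, each input is a multiple of $W$, and $\mathrm{SNR}_T=\sum_{t\le T}\mathbb Ex_t^2\le ST$.

Otherwise, let $s$ be the first index with $c_s\ne0$. Then $u_{s+1}=a'W+c_sy_s+c_s\tilde n_s$ for some constant $a'$. Reveal $u_{s+1}$ to the receiver. Later outputs are functions of $u_{s+1}$ and independent noise, so they add no information about $W$. The receiver effectively has $y_1,\dots,y_s$ and $a'W+c_s\tilde n_s$. Hence $\mathrm{SNR}_T\le Ss+a'^2/(c_s^2\beta)$ for every $T$. ∎

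## IV. A continuous-time design problem

### A. Reduction

Call a real Hilbert–Schmidt operator on $L^2[0,M]$ *causal* if its kernel vanishes at $(t,s)$ whenever $s>t$. Let $V$ be the integration operator, with kernel $\mathbf 1\{s\le t\}$. For causal $Q$ and $F$, define
$$J_M(Q,F)=\|Q-V\|^2+\kappa\|Q(I+F)\|^2+\kappa\|F\|^2 .$$
The row $q_t=Q(t,\cdot)$ represents the decoder used at time $t$.

Lemma 1 extends to causal $F$ and Hilbert–Schmidt $Q$. To see this, approximate the kernels by step functions on a square grid, with $F$ set to zero on the diagonal squares. Both sides are continuous in the Hilbert–Schmidt norm.

The next lemma measures time by the energy spent on the message, which removes $g$ from the problem.

**Lemma 3 (Reduction).** Suppose a horizon-free linear scheme has $\limsup L_T/\sqrt T<\theta\sqrt{8p}$. Then for arbitrarily large $M$ there are causal $Q,F$ on $L^2[0,M]$ such that

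1. $\kappa\|F\|^2\le\theta M$;
2. $\|q_t-\mathbf 1_{[0,t]}\|^2+\kappa\|q_t(I+F)\|^2\le\theta$ for every $t\in[0,M)$;
3. if the scheme has state dimension $d$, the restriction of the kernel of $F$ to any rectangle $[t,M]\times[0,t]$ has rank at most $d+1$.

In particular, $J_M(Q,F)\le2\theta M$.

*Proof.* See Appendix B. ∎

### B. A time-invariant design

A hat denotes the Laplace transform, and $\langle\phi\rangle=\frac1{2\pi}\int_{\mathbb R}\phi(\omega)\,d\omega$. For $\omega\ne0$, define $m=m(\omega)>0$ and $h=h(\omega)$ by
$$m+\frac{\kappa m}{1+m}=\frac1{\omega^2},\qquad h=\frac1{1+m}.\tag{3}$$
Also put
$$j=\frac{4\kappa}\pi\int_0^{\pi/2}\frac{\sin^2\varphi\,d\varphi}{\sqrt{1+\kappa\cos^2\varphi}}=\frac{4\sqrt{1+\kappa}}\pi\big(\mathbf K(k)-\mathbf E(k)\big),\qquad k^2=\frac\kappa{1+\kappa}.\tag{4}$$
Here $\mathbf K(k)$ and $\mathbf E(k)$ are the integrals over $[0,\pi/2]$ of $(1-k^2\sin^2\varphi)^{-1/2}$ and $(1-k^2\sin^2\varphi)^{1/2}$, respectively.

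**Lemma 4 (Spectral factors).** For every $\kappa>0$ there are real functions $f_0,e_0\in L^2(0,\infty)$ and $\nu\in L^2(-\infty,0)$ with the following properties, where $H_0(z)=1-\hat f_0(z)$ and $Q_0(z)=1/z-\hat e_0(z)$.

(a) The function $r_0(t)=1-\int_0^tf_0$ belongs to $L^2(0,\infty)$.

(b) For almost every $z=i\omega$,
$$|H_0|^2=h,\qquad |Q_0|^2=m,\qquad \frac1{i\omega}+\hat\nu=(1+\kappa h)Q_0.$$

(c) $\|e_0\|^2+\kappa\langle|Q_0H_0|^2\rangle+\kappa\|f_0\|^2=\|e_0\|^2+\kappa\langle\ln(1+m)\rangle=j$.

*Proof.* See Appendix C. ∎

Let $Q_M$ and $F_M$ be the causal operators with kernels $1-e_0(t-s)$ and $-f_0(t-s)$. Lemma 4 and Parseval's identity give
$$J_M(Q_M,F_M)\le jM,\qquad \|I+F_M\|_{\mathrm{op}}\le1.\tag{5}$$

### C. Optimality among time-varying designs

Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. We use three standard matrix facts [9], which pass to Hilbert–Schmidt operators by finite-rank approximation.

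- Mirsky's inequality states that $\sum_i(\sigma_i(P)-\sigma_i(P'))^2\le\|P-P'\|^2$.
- If $P-P'$ has rank one, then $\sigma_i(P)\ge\sigma_{i+1}(P')$.
- If $\phi$ is convex and nondecreasing with $\phi(0)=0$, then $\sum_i\phi(\sigma_i(P))$ is convex in $P$.

For $a\ge0$, define
$$\chi(a)=\min_{\sigma\ge0}\big\{(\sigma-a)^2+\kappa\ln(1+\sigma^2)\big\}.\tag{6}$$
We need a one-sided limit theorem of Szegő–Avram–Parter type [10]. Since its symbol has a pole, we prove it directly.

**Lemma 5 (Singular values).** Let $\nu\in L^2(\mathbb R)$, and let $N_M$ have kernel $\nu(t-s)$ on $[0,M]^2$. Then
$$\liminf_{M\to\infty}\frac1M\sum_i\chi\big(\sigma_i(V+N_M)\big)\ge\Big\langle\chi\Big(\Big|\frac1{i\omega}+\hat\nu(i\omega)\Big|\Big)\Big\rangle .$$

*Proof.* See Appendix D. ∎

**Theorem 2 (Optimality of the time-invariant design).** Let $\kappa\le8$, and put $\Psi_M(Q)=\|Q-V\|^2+\kappa\ln\det(I+Q^*Q)$. As $M\to\infty$, uniformly over causal $Q$ and $F$,
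$$J_M(Q,F)\ge\Psi_M(Q)\ge jM-o(M).$$

*Proof.* The first inequality is Lemma 1. For the second, take $\nu$ from Lemma 4. The kernel of $N_M$ is supported on $s>t$, so $N_M$ is orthogonal to $Q-V$. Also $\|N_M\|^2\le M\|\nu\|^2$. Mirsky's inequality and (6) give
$$\begin{aligned}\Psi_M(Q)&=\|Q-(V+N_M)\|^2+\kappa\sum_i\ln\big(1+\sigma_i(Q)^2\big)-\|N_M\|^2\\&\ge\sum_i\chi\big(\sigma_i(V+N_M)\big)-M\|\nu\|^2 .\end{aligned}$$
By Lemma 5, it suffices to show that $\langle\chi(|Z|)\rangle=j+\|\nu\|^2$, where $Z=1/(i\omega)+\hat\nu=(1+\kappa h)Q_0$.

The second derivative of $\ln(1+\sigma^2)$ has minimum $-1/4$, attained at $\sigma^2=3$. The function minimized in (6) is therefore convex when $\kappa\le8$. Its derivative vanishes when $a=\sigma\big(1+\kappa/(1+\sigma^2)\big)$. For $a=|Z|$, this holds at $\sigma=\sqrt m=|Q_0|$. Since $Z$ and $Q_0$ have the same phase,
$$\chi(|Z|)=|Z-Q_0|^2+\kappa\ln(1+m)=|\hat\nu+\hat e_0|^2+\kappa\ln(1+m).$$
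The functions $\nu$ and $e_0$ live on opposite half-lines. Integrating and using Lemma 4(c) gives $\langle\chi(|Z|)\rangle=\|\nu\|^2+j$. ∎

## V. Optimal horizon-free linear schemes

### A. The loss constant

**Theorem 3 (Closed form for the loss constant).** For all $S,\beta>0$,
$$\Gamma\le\sqrt{2p}\,j=\frac{4\sqrt{2S}}\pi\Big(1+\frac1\beta\Big)\big(\mathbf K(k)-\mathbf E(k)\big),\qquad k=\frac1{\sqrt{1+\beta}}.\tag{7}$$
Equality holds if $\beta\ge1/8$.

*Proof.* For the converse, let $\beta\ge1/8$ and $\theta\sqrt{8p}>\Gamma$. Lemma 3 and Theorem 2 give $2\theta\ge j$. Hence $\Gamma\ge\sqrt{2p}\,j$.

For achievability, we run the design of Lemma 4 on a slowly growing time scale. Fix $\varepsilon>0$.

*Step 1: finite memory.* There are smooth functions $r,e$ on $[0,\infty)$, vanishing beyond some $\Delta$, such that $r(0)=1$ and, with $f=-r'$, the quantities
$$A=\kappa\|f\|^2,\qquad B=\|e\|^2+\kappa\|r-e+f*e\|^2$$
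satisfy $A+B\le j+\varepsilon$.

Indeed, the pair $(r_0,e_0)$ gives $A+B=j$, because $r_0-e_0+f_0*e_0$ has transform $Q_0H_0$. First approximate $e_0$ in $L^2$ by $e$, using $|H_0|\le1$. Then approximate $r_0$ and $r_0'$ in $L^2$ by $r$ and $r'$, using Young's inequality and $e\in L^1$. In this approximation $r(0)\to1$, so we may normalize $r(0)=1$.

*Step 2: the encoder.* Let $\ell_t=\sqrt{2t/p}$. Set to zero all entries of $g$ and $F$ that have an index below a large constant $t_0$. For the other entries, with $s<t$, set
$$g_t=\sqrt{p-\frac{A+\varepsilon}{\ell_t}},\qquad F_{ts}=\frac{g_s}{g_t}\Big[r\Big(\frac{t-s}{\ell_s}\Big)-r\Big(\frac{t-s-1}{\ell_s}\Big)\Big].$$
The entry $F_{ts}$ vanishes unless $t-s\le\Delta\ell_t+1$. In that range, $\ell_s/\ell_t\to1$ and $g_s/g_t\to1$ uniformly as $t\to\infty$, so
$$F_{ts}=-\frac{f((t-s)/\ell_t)+o(1)}{\ell_t}.\tag{8}$$
A Riemann sum gives $\kappa\sum_sF_{ts}^2\le(A+o(1))/\ell_t$, with an error term that does not depend on $t_0$. The peak constraint thus holds at all times if $t_0$ is large enough. Moreover,
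$$pT-G_T=(A+\varepsilon)\sqrt{2pT}+O(1).$$

*Step 3: the decoder.* At horizon $T$, take $q_t=g_t\big(1-e((T-t)/\ell_T)\big)$ in (1). For $s\ge t_0$, the sum $\sum_tg_tF_{ts}$ telescopes, and
$$\big(q(I+F)\big)_s=g_s\,r\Big(\frac{T-s}{\ell_s}\Big)-g_s\,e\Big(\frac{T-s}{\ell_T}\Big)-\sum_{t=s+1}^Tg_t\,e\Big(\frac{T-t}{\ell_T}\Big)F_{ts}.$$
The coordinates with $s<t_0$ or $T-s>2\Delta\ell_T+1$ are exactly zero. By (8), the others equal
$$\sqrt p\,(r-e+f*e)\Big(\frac{T-s}{\ell_T}\Big)+o(1)$$
uniformly. Hence $B_T\le p\ell_T(B+o(1))=(B+o(1))\sqrt{2pT}$. By (2), $\limsup L_T/\sqrt T\le\sqrt{2p}\,(j+2\varepsilon)$. ∎

For example, $\Gamma\approx1.813\sqrt S$ at $\beta=1$, and $\Gamma\approx22.9\sqrt S$ at $\beta=1/8$.

**Remark 1 (Other messages and encoders).** If the decoder is required to be linear, the same constant $\Gamma$ applies to any message with zero mean and unit variance, and to nonlinear encoders. Replace $X_t$ by its orthogonal projection onto the span of $W,\zeta_1,\dots,\zeta_{t-1}$. The remainder is orthogonal to $W$ and to all the noises, so deleting it increases neither the power nor the MSE of a linear decoder. Only second moments matter after that.

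### B. Interpretation: the state dimension

Optimal filters with infinite memory are known to arise in time-invariant source–channel coding [11]. Here a finite state is insufficient even when its coefficients vary arbitrarily with time.

**Theorem 4 (No finite state is optimal).** If $\beta>1/8$, then $\Gamma_d>\Gamma$ for every finite $d$.

*Proof.* Suppose $\Gamma_d=\sqrt{2p}\,j$. Lemma 3 then gives a sequence $M\to\infty$ and causal pairs $(Q,F)$ that satisfy its rank condition and $J_M(Q,F)\le jM+o(M)$.

*Step 1: $F$ is close to $F_M$.* The function $\sigma^2/8+\ln(1+\sigma^2)$ is convex and nondecreasing, so $\Psi_M(Q)-(1-\kappa/8)\|Q\|^2$ is convex in $Q$. By Theorem 2 and (5),
$$\frac{1-\kappa/8}4\|Q-Q_M\|^2\le\frac{\Psi_M(Q)+\Psi_M(Q_M)}2-\Psi_M\Big(\frac{Q+Q_M}2\Big)\le o(M).$$
Since $\kappa<8$, we get $\|Q-Q_M\|^2=o(M)$. Both parts of (5) now give $J_M(Q,F_M)\le jM+o(M)$. The function $J_M(Q,F)-\kappa\|F\|^2$ is convex in $F$, so Theorem 2 also gives
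$$\frac\kappa4\|F-F_M\|^2\le\frac{J_M(Q,F)+J_M(Q,F_M)}2-J_M\Big(Q,\frac{F+F_M}2\Big)\le o(M).\tag{9}$$

*Step 2: $H_0$ is not rational.* By (3),
$$\omega^2=\frac h{(1-h)(1+\kappa h)}.$$
If $H_0$ were rational, $h$ would be an even nonconstant rational function of $\omega$, of degree at least two. The right side would then have degree at least four, which is impossible.

*Step 3: the ranks disagree.* By Kronecker's theorem [12], the Hankel operator with kernel $f_0(t+s)$ on $L^2(0,\infty)$ has finite rank only if $\hat f_0$ is rational. So for some $\Delta$, its restriction to $[0,\Delta]^2$ has rank greater than $d+1$. This restriction is at some Hilbert–Schmidt distance $\delta>0$ from the operators of rank at most $d+1$.

Consider the squares $[l\Delta,(l+1)\Delta]\times[(l-1)\Delta,l\Delta]$ for integers $1\le l\le M/\Delta-1$. On each, $F_M$ is a copy of this restriction, up to sign and reflection, while $F$ has rank at most $d+1$. Hence $\|F-F_M\|^2\ge\delta^2(M/\Delta-2)$, contradicting (9). ∎

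## VI. Weak feedback noise

When $\beta$ is small, it pays to cancel the accumulated noise almost completely at a sequence of checkpoints, and to decode from the latest checkpoint. Restarting over growing blocks is a familiar way to handle an unknown horizon in online learning [13]. We show that here it is asymptotically optimal.

**Theorem 5 (Bounds at every noise level).** For all $S,\beta>0$ and every $\mu>0$,
$$\frac{\ln(1+\mu)-1}{1+\mu/\kappa}\ \le\ \frac{\Gamma^2}{8p\kappa}\ \le\ \frac{\Gamma_2^2}{8p\kappa}\ \le\ \Big(1+\frac\kappa\mu\Big)\ln(1+\mu).\tag{10}$$
In particular, $0<\Gamma\le\Gamma_2<\infty$.

*Proof.* For the upper bound, fix $\eta>0$. Divide time into blocks of lengths $N_i=\lceil\eta i\rceil$, ending at times $T_i$. Apply Lemma 2 with
$$\lambda_t=C+N_i/\mu+T_i-t,\qquad T_{i-1}<t\le T_i.$$
Block $i$ contributes at most $\kappa\ln(1+\mu)+o(1)$ to the sum in that lemma. Since the SNR is nondecreasing in time, for $T_i\le T<T_{i+1}$ we have
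$$L_T\le L_{T_i}+pN_{i+1}\le i\big[\kappa\ln(1+\mu)+p\eta(1+\kappa/\mu)+o(1)\big].$$
Now use $i\le\sqrt{2T/\eta}$, and choose $\eta$ to make the two terms in the bracket equal.

For the lower bound, let $\theta\sqrt{8p}>\Gamma$ and take $Q,F$ from Lemma 3. Put $\Delta=\theta(1+\mu/\kappa)$. Consider an interval $U=[t-\Delta,t]\subset[0,M)$. Let $q$ be the restriction of $q_t$ to $U$, and let $F_U$ be the restriction of $F$ to $U\times U$. By causality, $q(I+F_U)$ is the restriction of $q_t(I+F)$ to $U$. Therefore
$$\|q-\mathbf 1_U\|^2+\kappa\|q(I+F_U)\|^2\le\theta .$$
Since $\Delta>\theta$, we have $q\ne0$. With $\sigma=\|q(I+F_U)\|/\|q\|$, it follows that
$$\theta\ge\big(\|q\|-\sqrt\Delta\big)^2+\kappa\sigma^2\|q\|^2\ge\Delta\,\frac{\kappa\sigma^2}{1+\kappa\sigma^2}.$$
This rearranges to $\mu\sigma^2\le1$. Lemma 1, applied to the single row $\sqrt\mu\,q/\|q\|$, gives
$$\|F_U\|^2\ge\ln(1+\mu)-1.$$
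There are at least $M/\Delta-1$ such intervals with disjoint interiors. Summing over them, using $\kappa\|F\|^2\le\theta M$ and letting $M\to\infty$, we obtain $\theta\Delta\ge\kappa(\ln(1+\mu)-1)$. Letting $\theta$ decrease to $\Gamma/\sqrt{8p}$ proves the bound. It is positive at $\mu=2$. ∎

**Corollary 1 (Weak feedback noise).** As $\beta\to0$, uniformly in $S$,
$$\Gamma\sim\Gamma_2\sim\frac{\sqrt{8S\ln(1/\beta)}}\beta .$$
Consequently, the inequality (7) is strict for all sufficiently small $\beta$.

*Proof.* Take $\mu=\kappa/\ln\kappa$ on the left of (10) and $\mu=\kappa\ln\kappa$ on the right. Both sides are then $\ln\kappa+O(\ln\ln\kappa)$. On the other hand, $\mathbf K(k)\sim\frac12\ln\kappa$ and $\mathbf E(k)\to1$, so the right side of (7) is asymptotic to $\sqrt{8S}\,\kappa\ln\kappa/\pi$. ∎

Some restriction on $\beta$ in Theorem 3 is therefore necessary. The bounds remain informative between the two regimes. At $\beta=0.01$, a value used in the experiments of [5], (7) and (10) with $\mu=40$ give $395\sqrt S\le\Gamma\le489\sqrt S$.

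## VII. Conclusion

For linear coding with passive noisy feedback, not knowing the horizon raises the SNR loss from order $\ln T$ to order $\sqrt T$. It also changes the memory that the encoder needs. A scalar state, optimal for a known horizon, forfeits the entire first-order gain from feedback. A two-dimensional state achieves the optimal order of the loss, but for $\beta>1/8$ no finite dimension achieves the optimal constant.

We determined that constant exactly for $\beta\ge1/8$ and to leading order as $\beta\to0$. We have not determined it for fixed $\beta<1/8$. The threshold $1/8$ comes from the convexity of (6), and we do not know the smallest $\beta$ at which (7) is an equality.

## Appendix

### A. Proof of Proposition 1

An optimal pair $(g,F)$ exists by compactness. Fix its minimum-MSE decoder $\hat W=qY$, and put $\rho_0=1-qg$ and $\rho_s=(q(I+F))_s$. Then $\rho_0=\mathbb E[W(W-\hat W)]$ is the minimum MSE, so it is positive.

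For this $q$, the pair minimizes the convex function $\rho_0^2+\kappa\sum_{s\ge1}\rho_s^2+\|q\|^2$ under convex, strictly feasible constraints. Hence there are multipliers $\mu_t\ge0$, all equal under the total constraint, such that
$$\mu_tg_t=q_t\rho_0,\qquad \mu_tF_{ts}=-q_t\rho_s\quad(s<t).$$
If $q_t\ne0$, then $\mu_t>0$, and $X_t$ is a multiple of
$$u_t=\rho_0W-\sqrt\kappa\sum_{1\le s<t}\rho_s\zeta_s.$$
If $q_t=0$, we can set $X_t=0$ without changing the error. Since $\zeta_t$ is a multiple of $\tilde y_t-x_t$, the variable $u_t$ is a scalar state.

Lemma 2 with $\lambda_t=C+\max(T-t,0)$ gives $L_T\le\kappa\ln T+O(1)$. For the converse, (2) allows us to assume that $G_T\ge pT/2$. Let $q$ attain the minimum in (1). If $\|q\|^2\le G_T/4$, then $B_T\ge G_T/4$. Otherwise, Lemma 1 gives $A_T+B_T\ge\kappa\ln(1+G_T/4)$. In both cases $L_T\ge\kappa\ln T-O(1)$. ∎

### B. Proof of Lemma 3

*Choosing a window.* Choose $c<\sqrt8\,\theta$ with $\limsup L_T/\sqrt{pT}<c$. Since $\mathrm{SNR}_T\le G_T\le pT$, we have $G_T\sim pT$. The power constraint at time $T+1$ gives, for large $T$,
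$$A_T+B_T+g_{T+1}^2\le L_T+p\le c\sqrt{G_T}.\tag{11}$$
Choose $\varrho>1$ with $c\sqrt\varrho<\sqrt8\,\theta$. Put
$$T_i=\lceil\varrho^i\rceil,\qquad a_i=G_{T_i},\qquad b=\limsup_iA_{T_i}/\sqrt{a_i}.$$
Then $b\in[0,c]$ and $a_{i+1}/a_i\to\varrho$. Restrict $i$ to a subsequence that attains this limit superior, and set
$$\ell=\frac{(\sqrt8\,\theta-b)\sqrt{a_i}}\theta,\qquad M=\frac{a_{i+1}-a_i}\ell .$$
Note that $M\to\infty$. For large $i$ and $T_i\le T<T_{i+1}$, (11) and the monotonicity of $A_T$ give
$$B_T+g_{T+1}^2\le(c\sqrt\varrho-b+o(1))\sqrt{a_i}<\theta\ell.\tag{12}$$
By the definition of $b$, we have $A_{T_{i+1}}-A_{T_i}\le(b(\sqrt\varrho-1)+o(1))\sqrt{a_i}$. Therefore, for large $i$,
$$\frac{A_{T_{i+1}}-A_{T_i}}M\le\frac{b(\sqrt8\,\theta-b)}{\theta(\sqrt\varrho+1)}+o(1)\le\frac{2\theta}{\sqrt\varrho+1}+o(1)<\theta.\tag{13}$$

Fix such an $i$. Restrict $g$, $F$ and the minimizers $q^{(T)}$ in (1) to the indices in $(T_i,T_{i+1}]$. By triangularity, this only deletes nonnegative terms from (1). The finitely many inequalities (12) and (13) are strict. We may thus perturb $g$ slightly so that it has no zero entry in the window, keeping $F$, $q^{(T)}$ and $\ell$ fixed and redefining $M=\sum_tg_t^2/\ell$.

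*Embedding the window.* Partition $[0,M)$ into consecutive half-open intervals $U_t$ of lengths $g_t^2/\ell$. The functions $\phi_t=(\sqrt\ell/g_t)\mathbf 1_{U_t}$ are orthonormal. Define the kernels
$$F(\tau,\tau')=\sum_{s<t}F_{ts}\phi_t(\tau)\phi_s(\tau'),\qquad Q(\tau,\cdot)=\frac1{\sqrt\ell}\sum_{t\le T}q^{(T)}_t\phi_t\quad(\tau\in U_{T+1}).$$
Both are causal, and (13) gives the first assertion.

For $\tau\in U_{T+1}$, the function $\mathbf 1_{[0,\tau]}$ equals $\ell^{-1/2}\sum_{t\le T}g_t\phi_t$ plus a function supported on $U_{T+1}$ with squared norm at most $g_{T+1}^2/\ell$. So (12) gives the second assertion.

Finally, suppose the state dimension is $d$. The inputs after any time $T$ depend on $\zeta_1,\dots,\zeta_T$ only through $u_{T+1}\in\mathbb R^d$. Hence the block $(F_{ts})_{t>T,\,s\le T}$ has rank at most $d$. A cut inside $U_T$ adds at most the single row $t=T$, which gives the third assertion. ∎

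### C. Proof of Lemma 4

*Factorization.* Let $\mathcal H^2$ be the Hardy space of the right half-plane, identified with $L^2(0,\infty)$. Let $w$ be even, with $0<w\le1$ almost everywhere and $\ln w\in L^1\cap L^2$. Define
$$\Lambda(z)=\Big\langle\frac{\ln w(\omega)}{z-i\omega}\Big\rangle,\qquad \Phi_w=e^\Lambda.$$
Then $2\operatorname{Re}\Lambda$ is the Poisson integral of $\ln w$, so $|\Phi_w|\le1$ and $|\Phi_w(i\omega)|^2=w$. Also $\Lambda\in\mathcal H^2$ and $|1-\Phi_w|\le|\Lambda|$. Thus $1-\Phi_w\in\mathcal H^2$, and its inverse transform is real because $w$ is even.

For real $z\to\infty$, we have $z(1-\Phi_w(z))\to-\langle\ln w\rangle$. By the Poisson formula and monotone convergence, the same limit equals $2\langle\operatorname{Re}(1-\Phi_w)\rangle$. Hence
$$\langle|1-\Phi_w|^2\rangle=\langle w-1-\ln w\rangle.\tag{14}$$
This is a form of Bode's integral, whose role in feedback coding is developed in [14].

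*The encoder filter.* Put $a=(1+\kappa)^{-1/2}$. By (3),
$$\frac{\omega^2}{\omega^2+1}\le h\le\frac{\omega^2}{\omega^2+a^2}.$$
We may therefore take $H_0=\Phi_h$ and $\hat f_0=1-H_0$. Comparing Poisson integrals gives $|H_0(z)|\le|z/(z+a)|$. So $\hat r_0=H_0/z$ lies in $\mathcal H^2$, which proves (a).

*The decoder filter.* The function $w(\omega)=1/(1+\kappa h(1/\omega))$ also meets the conditions above, and $w\ge a^2$. Put $R(z)=\Phi_w(1/z)$. Then $a\le|R|\le1$ and
$$|R(i\omega)|^2=\frac1{1+\kappa h}=\omega^2m.$$
The map $\phi(z)\mapsto\phi(1/z)/z$ is an isometry of $\mathcal H^2$. We may thus define $\hat e_0=(1-R)/z\in\mathcal H^2$, so that $Q_0=R/z$.

Since $\hat e_0/R\in\mathcal H^2$, the formula $\hat\nu(i\omega)=-\overline{(\hat e_0/R)(i\omega)}$ defines a real $\nu\in L^2(-\infty,0)$. Then
$$\frac1{i\omega}+\hat\nu=\frac1{i\omega\bar R}=(1+\kappa h)Q_0,$$
which completes (b).

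*The value.* By (14) and $mh=1-h$, we have $\langle|Q_0H_0|^2\rangle+\|f_0\|^2=\langle\ln(1+m)\rangle$. This is the first equality in (c).

Write $\alpha=\omega^{-2}$. Applying (14) to $w$ and substituting $\omega\mapsto1/\omega$ gives $\|e_0\|^2=\langle m-\alpha+\alpha\ln(\alpha/m)\rangle$. It remains to compute $\langle\psi(\omega^{-2})\rangle$, where
$$\psi(\alpha)=m-\alpha+\alpha\ln(\alpha/m)+\kappa\ln(1+m).$$
Equation (3) says that the partial derivative of this expression in $m$ vanishes. Hence
$$\psi'(\alpha)=\ln\frac\alpha m=\ln\frac{1+\kappa+m}{1+m},\qquad \psi(0+)=0.$$
Fubini's theorem and an integration by parts, whose boundary terms vanish, give
$$\begin{aligned}\langle\psi(\omega^{-2})\rangle&=\frac1\pi\int_0^\infty\frac{\psi'(\alpha)}{\sqrt\alpha}\,d\alpha=\frac{2\kappa}\pi\int_0^\infty\frac{\sqrt\alpha\;dm}{(1+m)(1+\kappa+m)}\\&=\frac{2\kappa}\pi\int_0^\infty\frac{\sqrt m\;dm}{(1+m)^{3/2}\sqrt{1+\kappa+m}} .\end{aligned}$$
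The substitution $m=\tan^2\varphi$ gives (4). ∎

### D. Proof of Lemma 5

The function $\chi$ satisfies $0\le\chi(a)\le\kappa\ln(1+a^2)$. It is nondecreasing, because scaling both $a$ and $\sigma$ down decreases the expression in (6). Also, $\sqrt{\chi(a)}$ is the distance from $(a,0)$ to the curve $\big(\sigma,\sqrt{\kappa\ln(1+\sigma^2)}\big)$, so it is 1-Lipschitz.

By Mirsky's inequality, $\big(\sum_i\chi(\sigma_i(P))\big)^{1/2}$ is then 1-Lipschitz in $P$. Consequently, the square roots of both sides of the lemma are 1-Lipschitz in $\nu\in L^2$, uniformly in $M$. We may therefore assume that $\nu$ is continuous with compact support.

Let $P_M$ have kernel
$$\tfrac12\operatorname{sgn}(t-s)+\sum_{l\in\mathbb Z}(-1)^l\nu(t-s+lM).$$
It is diagonal in the orthogonal basis $e^{i\omega_lt}$, where $\omega_l=(2l+1)\pi/M$ and $l\in\mathbb Z$. Its eigenvalues are $1/(i\omega_l)+\hat\nu(i\omega_l)$, and each has modulus $O(M)$.

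The difference $V+N_M-P_M$ is the sum of the constant kernel $1/2$ and a kernel of norm $O(1)$ supported in two corners of the square. The constant kernel has rank one, so by interlacing it lowers $\sum_i\chi(\sigma_i)$ by at most $\chi(O(M))=O(\ln M)$. The corner kernel changes the square root of the sum by $O(1)$. Hence the limit inferior in the lemma is at least
$$\liminf_{M\to\infty}\frac1M\sum_{l\in\mathbb Z}\chi\Big(\Big|\frac1{i\omega_l}+\hat\nu(i\omega_l)\Big|\Big).$$
Up to the factor $1/(2\pi)$, these are Riemann sums with mesh $2\pi/M$ of a nonnegative function that is continuous away from zero. Fatou's lemma completes the proof. ∎
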